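# The Price of Double Sampling: Minimax Rates for the Bellman Error using a Signed Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean squared Bellman error is easy to estimate when every state comes with two independent successors. Logged data provides only one. Given $n$ such transitions on $S$ state-action pairs, Duan, Jin and Li (2021) proved that choosing between two value functions incurs an excess Bellman error of $\Omega(\min\{1,\sqrt S/n\})$. Existing methods pay about $S/n$.

This paper closes the gap. With $M$ candidate functions and $S\ge5\log M$, we prove that the minimax error, both for estimating the Bellman error and for minimizing it, is of order
$$\min\left\{1,\ \frac{S}{n\log(S/\log M)}+\sqrt{\frac{\log M}{n}}\right\}.$$
We also determine the rate on $[0,1]^d$, for an arbitrary data distribution and $\beta$-Hölder Bellman residuals with $\beta\le1$. For fixed $M$, it is $(n\log n)^{-2\beta/d}+n^{-1/2}$. The first term of each rate remains necessary when the smallest Bellman error only has to be matched within a constant factor. The estimators follow Impression GTD (Yao, 2023) in multiplying TD errors from independent buffers through a similarity. Our similarity is built from counts or ranks, using coefficients of alternating sign. As a by-product, we obtain the distribution-free minimax rate for the residual variance in regression.

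## 1. Introduction

In supervised learning, one chooses among $M$ predictors by comparing their losses on held-out data. The cost is $\sqrt{\log M/n}$, whatever the size of the input space. The corresponding loss for a value function is the mean squared Bellman error (MSBE). It is the objective of residual gradient methods (Baird, 1995) and a basic criterion for offline model selection (Farahmand and Szepesvári, 2011; Zitovsky et al., 2023).

The MSBE squares a conditional expectation. The average squared temporal difference (TD) error therefore overestimates it, by an amount that varies from one candidate to another. Two independent successors of the same state would remove the bias, but logged data cannot be reset to provide them. This is the *double-sampling* problem.

Its statistical cost has not been determined, even for two candidates on a finite space. Duan, Jin and Li (2021) showed that order $\sqrt S$ transitions are necessary for constant accuracy. Order $S$ transitions are sufficient, since the Bellman residual can then be learned. In continuous spaces, the known upper and lower rates have different exponents.

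We look for a method with the following properties:

1. It uses one successor per sampled state.
2. It needs no realizability, Bellman completeness or auxiliary function class.
3. It needs no knowledge of the data distribution and no regularity of that distribution.
4. It has one tuning parameter and takes nearly linear time per candidate.
5. Its error is optimal up to a constant factor.

We start from the *independence sampling* of Yao (2023). There, TD errors from independent buffers are multiplied, so that the expectation of their product factors. We use a further consequence of this factorization: the variance of each factor does not enter the bias of the product. We can therefore use very noisy factors, provided that their means are accurate. We construct factors whose bias from $n$ transitions is as small as a nearest-neighbor rule guarantees from $n\log n$ transitions.

Section 2 states the problem and reviews earlier work. Section 3 presents the estimator for finite spaces, and Section 4 extends it to continuous spaces. Section 5 contains the analysis, and Section 6 concludes. Auxiliary lemmas are proved in the appendix.

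The main result is Theorem 10. In a finite space, it says that a small excess Bellman error $\epsilon$ requires, and can be achieved with,
$$\Theta\left(\frac{S}{\epsilon\log(S/\log M)}+\frac{\log M}{\epsilon^2}\right)$$
transitions. The second term suffices with double sampling, so the first is the price of doing without it. For Hölder residuals, double sampling improves the rate exactly when $d>4\beta$.

## 2. Background, Related Work & Discussions

### 2.1 MDP and data

Consider a Markov decision process (MDP) with state-action space $\mathcal X$ and discount factor $\gamma\in[0,1)$. A transition $(x,r,s')$ is generated by drawing $x\sim\mu$ and then $(r,s')\sim P(\cdot\mid x)$. Both $\mu$ and $P$ are unknown.

The learner is given a set $\mathcal F$ of at most $M$ functions $f:\mathcal X\to\mathbb R$. We write $f(s')$ for $\max_a f(s',a)$ in control, and for the average under the target policy in policy evaluation. Our results cover both cases. The TD error and the Bellman residual are
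$$\delta_f=r+\gamma f(s')-f(x),\qquad e_f(x)=\mathbb E[\delta_f\mid x].$$
We drop the subscript $f$ when it is fixed, and write $\delta_i$ for the TD error on transition $i$.

**Assumption 1.** The data consists of $n$ i.i.d. transitions. Rewards and candidates take values in $[-1/3,1/3]$, so that $|\delta_f|\le1$.

This assumption holds throughout. Other bounded ranges follow by rescaling. Logarithms are natural, and $\ell=\log(2M)$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ may depend on $d$.

### 2.2 The MSBE objective and double sampling

The MSBE of $f$ is
$$\mathcal E(f)=\mathbb E_{x\sim\mu}\big[e_f(x)^2\big].$$
We study the minimax errors of estimation and selection:
$$\mathrm{Est}=\inf_{\widehat{\mathcal E}}\sup\ \mathbb E\max_{f\in\mathcal F}\big|\widehat{\mathcal E}(f)-\mathcal E(f)\big|,\qquad
\mathrm{Sel}=\inf_{\hat f}\sup\ \Big(\mathbb E\,\mathcal E(\hat f)-\min_{f\in\mathcal F}\mathcal E(f)\Big).$$
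Procedures see $\mathcal F$ and the data, and may be randomized. A selection rule returns a member of $\mathcal F$. The supremum is over all $(\mu,P,\mathcal F)$ in one of two settings:

- **Finite setting.** $|\mathcal X|\le S$.
- **Hölder setting.** $\mathcal X=[0,1]^d$, and $|e_f(x)-e_f(x')|\le\|x-x'\|^\beta$ for all $f\in\mathcal F$, where $0<\beta\le1$.

Up to scaling, the Hölder setting includes MDPs whose mean rewards, candidates and transition kernels (in total variation) are Hölder. Neither setting restricts $\mu$.

Minimizing an estimate shows that $\mathrm{Sel}\le2\,\mathrm{Est}$. The values of $\mathrm{Est}$ for $M=1$ and $M=2$ differ by at most a factor of two, so we take $M\ge2$.

With double sampling, the product of the two TD errors at $x$ has conditional mean $e_f(x)^2$. Both errors are then $O(\sqrt{\ell/n})$.

### 2.3 Independence sampling

Yao (2023) draws transitions from two independent buffers and considers objectives of the form
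$$\mathbb E\big[\mathbf{sim}(x_1,x_2)\,\delta_1\delta_2\big].\tag{1}$$
The two states need not agree. The inner product of their feature vectors gives the norm of the expected TD update, which Impression GTD minimizes. Inserting the inverse feature covariance gives the projected Bellman error. The earlier kernel loss of Feng, Li and Liu (2019) also has the form (1).

With one-hot features, the second choice becomes $\mathbf 1\{x_1=x_2\}/\mu(x_1)$, and (1) equals the MSBE. This similarity is unavailable to us because $\mu$ is unknown. When $n<S$, most pairs may not appear in the data at all. Our task is to find the best substitute for it.

### 2.4 Related work

Sutton and Barto (2018, Section 11.6) show that the MSBE is not identifiable when states are aliased. Here states are observed, and the question is the sample size.

The closest result is the lower bound $\Omega(\min\{1,\sqrt S/n\})$ of Duan, Jin and Li (2021), for selection between two candidates. The usual remedy for double sampling is to fit an auxiliary regression (Antos, Szepesvári and Munos, 2008; Farahmand and Szepesvári, 2011); see Jiang and Xie (2025) for a survey. A tabular auxiliary class gives error $S/n+\sqrt{\ell/n}$, up to logarithms. Xie and Jiang (2021) and Foster et al. (2022) study a different question, in which a candidate is assumed to be the true value function or close to it.

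For one candidate, our problem is closely related to estimating the residual variance $\mathbb E\,\mathrm{Var}(Y\mid X)$ in regression. Liitiäinen, Corona and Lendasse (2010) analyze a product of two nearest-neighbor differences, whose bias is $O(n^{-2/d})$ in the Lipschitz case. Fitting two regressions on separate samples is known as double cross-fitting (Newey and Robins, 2018; McClean et al., 2024), and our estimator (5) has this form. For $d>4\beta$, Robins et al. (2009) prove the lower bound $n^{-4\beta/(4\beta+d)}$. That rate is attainable with a sufficiently smooth design density (Robins et al., 2008).

Our technical tools come from the estimation of functionals of discrete distributions. Extrapolation with alternating weights goes back to Good and Toulmin (1956). The gain from $n$ to $n\log n$ appears in Valiant and Valiant (2011), Jiao et al. (2015), and Orlitsky, Suresh and Wu (2016). We use Chebyshev polynomials and moment matching in the manner of Wu and Yang (2016, 2019). Zeng et al. (2024) use moment matching to prove a lower bound of order $S/(n\log n)$ for treatment effects with discrete covariates. Our choice of interpolation nodes follows Špalek (2008). Signed nearest-neighbor weights have also been used to cancel bias under smooth densities (Berrett, Samworth and Yuan, 2019). Our weights require no density.

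## 3. The Signed Impression Estimator

Set $t=n/6$. Draw three independent $\mathrm{Poi}(t)$ numbers, and fill buffers $B_0,B_1,B_2$ with that many fresh transitions. This section uses only $B_1$ and $B_2$.

If the buffers require more than $n$ transitions, we return zero. This has probability at most $e^{-n/6}$. We also clip each final estimate to $[0,1]$, which cannot increase its error. It is therefore enough to analyze the unclipped estimates on an unlimited stream and add $e^{-n/6}$ to their error. All the formulas below refer to these unclipped estimates.

The only tuning parameter is an integer $L\ge1$. Let $T_L$ be the Chebyshev polynomial of degree $L$. Define coefficients $h_k$ by
$$Q(v)=\frac{1-T_L(1-v/L)}{Lv}=\sum_{k=0}^{L-1}h_k\frac{v^k}{k!},\qquad h_k=0\ \text{ for }k\ge L.\tag{2}$$
They alternate in sign, and $h_0=1$ because $T_L'(1)=L^2$. Put
$$\Psi(v)=e^{-v}Q(v)=\mathbb E[h_N],\qquad N\sim\mathrm{Poi}(v).$$

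Let $N_b(x)$ be the number of transitions from $x$ in $B_b$. The *Signed Impression* estimator is
$$\widehat{\mathcal E}(f)=\frac1t\sum_{i\in B_1}\sum_{j\in B_2}\mathbf{sim}(i,j)\,\delta_i\delta_j,\qquad
\mathbf{sim}(i,j)=\mathbf 1\{x_i=x_j\}\,\frac{1-h_{N_2(x_j)}}{N_2(x_j)}.\tag{3}$$

**Proposition 1.** *The estimator (3) satisfies*
$$\mathbb E\,\widehat{\mathcal E}(f)=\sum_x\mu(x)\,e_f(x)^2\big(1-\Psi(t\mu(x))\big).$$

*Proof.* Let $\Sigma_x$ be the sum of the TD errors at $x$ in $B_1$. Let $\bar\delta_x$ be their average in $B_2$, taken to be zero if there are none. Then
$$t\,\widehat{\mathcal E}(f)=\sum_x\Sigma_x\,(1-h_{N_2(x)})\,\bar\delta_x.\tag{4}$$
We have $\mathbb E\Sigma_x=t\mu(x)e(x)$. Since $N_2(x)\sim\mathrm{Poi}(t\mu(x))$ and $h_0=1$, the factor $(1-h_{N_2(x)})\bar\delta_x$ has mean $(1-\Psi(t\mu(x)))e(x)$. The buffers are independent, so the means multiply. ∎

For $L=1$, we have $\Psi(v)=e^{-v}$, and the estimator misses pairs of probability below about $1/n$. A larger $L$ lowers this threshold to $1/(nL)$. In expectation, the pairs seen a few times compensate for those not seen at all.

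For comparison, suppose $\mu$ were known. The similarity $\mathbf 1\{x_i=x_j\}/(t\mu(x_j))$ would make (3) unbiased. Each pair $x$ would contribute variance at most $1+2t\mu(x)$ to the double sum, giving error $O(\sqrt S/n+1/\sqrt n)$ for two candidates. Any improvement on the $\sqrt S$ in the known lower bound must therefore exploit the learner's ignorance of $\mu$.

## 4. Continuous Spaces

In a continuous space, states may never repeat. We sort them and replace equality by proximity in rank.

The Hilbert curve is a surjection $H:[0,1]\to[0,1]^d$ satisfying $\|H(a)-H(a')\|\le C_d|a-a'|^{1/d}$; see, for example, He and Owen (2016). Define $\tau(x)=\min H^{-1}(x)$. Give each transition an independent uniform tie-breaker $\zeta\in[0,1]$. Its *position* is $p=(\tau(x),\zeta)$, and positions are ordered lexicographically.

For $b\in\{1,2\}$, let $\delta_{b,j}(p)$ be the TD error of the $j$-th transition of $B_b$ after position $p$. Set it to zero if that transition does not exist. Define
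$$\hat e_b(p)=\sum_{j=1}^Lw_j\,\delta_{b,j}(p),\qquad w_j=h_{j-1}-h_j.$$
Thus the similarity between a transition and its $j$-th follower is $w_j$. These weights sum to one. For $L=3$, they are $13/9$, $-44/81$ and $8/81$. The estimator is
$$\widehat{\mathcal E}(f)=\frac1t\sum_{i\in B_0}\Big[\delta_i\,\hat e_1(p_i)+\delta_i\,\hat e_2(p_i)-\hat e_1(p_i)\,\hat e_2(p_i)\Big].\tag{5}$$

> **Algorithm 1: Signed Impression, with independence sampling**
>
> **Require:** $n$ transitions, candidates $\mathcal F$, and an integer $L\ge1$.
>
> 1. Fill $B_0,B_1,B_2$ as in Section 3, and compute the coefficients (2).
> 2. In a finite space, group the transitions by $x$. In a continuous space, sort them by position.
> 3. For each $f\in\mathcal F$, evaluate (4) or (5), respectively, and clip $\widehat{\mathcal E}(f)$ to $[0,1]$.
> 4. Return the estimates and a candidate with the smallest estimate.

After the sorting, which is shared by all candidates, each candidate takes $O(nL)$ operations. We will use $L=O(\log S)$ in the finite setting and $L=O(\log n)$ in the Hölder setting.

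**Proposition 2.** *Let $\bar e(p)=\mathbb E\,\hat e_1(p)$. For a fresh pair $x\sim\mu$ with position $p$, the estimator (5) satisfies*
$$\mathbb E\,\widehat{\mathcal E}(f)=\mathcal E(f)-\mathbb E\big[(\bar e(p)-e_f(x))^2\big].$$

*Proof.* The three buffers are independent and $\mathbb E|B_0|=t$. Hence the mean of (5) is $\mathbb E[2e(x)\bar e(p)-\bar e(p)^2]$. Completing the square gives the claim. ∎

If the same buffer supplied $\hat e_1$ and $\hat e_2$, the bias would also include the variance of $\hat e_1$. Independence removes that term and allows us to use large weights.

## 5. Analysis

We first prove the two upper bounds. We then construct one family of hard instances that serves both settings, and combine the results in Theorem 10.

**Lemma 3 (Signed weights).** *For every $L\ge1$:*

*(a) $\sum_k|h_k|\le4^L$.*

*(b) $v|\Psi(v)|\le2/L$ for all $v\ge0$.*

*(c) $\int_0^\infty|\Psi'(v)|\,v^\rho\,dv\le30L^{-\rho}$ for $0\le\rho\le1/4$.*

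The proof is in Appendix A.1.

Call $X$ *$(V,b)$-subexponential* if $\log\mathbb Ee^{s(X-\mathbb EX)}\le Vs^2$ whenever $b|s|\le1$. We use three standard facts, proved in Appendix A.2.

**Lemma 4.**

*(a) A sum of $\mathrm{Poi}(t)$ many i.i.d. terms in $[-b,b]$ is $(tb^2,b)$-subexponential.*

*(b) A sum of at most $S$ independent terms, each with $k$-th absolute moment at most $k!\,b^k$ for all $k\ge2$, is $(2Sb^2,2b)$-subexponential.*

*(c) If $X_1,\dots,X_M$ are $(V,b)$-subexponential, then $\mathbb E\max_j|X_j-\mathbb EX_j|\le2\sqrt{V\ell}+b\ell$.*

**Theorem 5 (Finite spaces).** *In the finite setting, Algorithm 1 satisfies*
$$\mathbb E\max_f\big|\widehat{\mathcal E}(f)-\mathcal E(f)\big|\le C\left(\frac S{nL}+\sqrt{\frac\ell n}+8^L\,\frac{\sqrt{S\ell}+\ell}{n}\right).$$

*Proof.* By Proposition 1 and Lemma 3(b), the bias is at most $2S/(tL)$ in absolute value.

For the fluctuations, fix $f$, put $v_x=t\mu(x)$, and discard pairs with $v_x=0$. The buffer sizes are Poisson, so the data at different pairs are independent. The summand in (4) equals $v_xe(x)^2+X_x+Y_x+Z_x$, where
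$$\begin{aligned}
X_x&=(\Sigma_x-v_xe(x))\,\bar\delta_x,\\
Y_x&=v_xe(x)\,(\bar\delta_x-e(x))\,\mathbf 1\{N_2(x)\ge v_x/2\},\\
Z_x&=v_xe(x)\,(\bar\delta_x-e(x))\,\mathbf 1\{N_2(x)<v_x/2\}-\Sigma_x\,h_{N_2(x)}\,\bar\delta_x.
\end{aligned}$$

Given $B_2$, the sum $\sum_xX_x$ is the centered version of $\sum_{i\in B_1}\delta_i\bar\delta_{x_i}$. By Lemma 4(a), it is $(t,1)$-subexponential.

Given the counts $N_2$, the variables $Y_x$ are independent and centered. When $N_2(x)\ge v_x/2$, Hoeffding's lemma bounds the conditional log moment generating function of $Y_x$ by $s^2v_x^2/(2N_2(x))\le s^2v_x$. Otherwise $Y_x=0$. Since $\sum_xv_x=t$, the sum $\sum_xY_x$ is $(t,0)$-subexponential.

It remains to treat $Z_x$. For $N\sim\mathrm{Poi}(v)$, we have
$$\Pr(N<v/2)\le e^{-v/8},\qquad \Pr(N<L)\le2^L\,\mathbb E2^{-N}=2^Le^{-v/2},$$
$$\mathbb EN^k\le3^kk!\,\mathbb Ee^{N/3}\le3^kk!\,e^{v/2}.$$
The first term of $Z_x$ thus has $k$-th absolute moment at most $(2v_x)^ke^{-v_x/8}\le16^kk!$. By Lemma 3(a), the second term is at most $4^LN_1(x)\mathbf 1\{N_2(x)<L\}$ in absolute value. The two counts are independent, so its $k$-th absolute moment is at most
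$$4^{Lk}\cdot3^kk!\,e^{v_x/2}\cdot2^Le^{-v_x/2}\le k!\,(3\cdot8^L)^k.$$
Minkowski's inequality gives $\mathbb E|Z_x|^k\le k!\,(5\cdot8^L)^k$, and Lemma 4(b) applies to $\sum_xZ_x$.

Apply Lemma 4(c) to each of the three sums and divide by $t=n/6$. The additional error $e^{-n/6}$ is absorbed by $C\sqrt{\ell/n}$. ∎

The exponential factor multiplies $\sqrt S$, whereas the bias is proportional to $S$. This leaves room to take $L$ logarithmic in $S/\ell$.

**Theorem 6 (Continuous spaces).** *In the Hölder setting, let $\rho=\min\{\beta/d,1/4\}$. Algorithm 1 satisfies*
$$\mathbb E\max_f\big|\widehat{\mathcal E}(f)-\mathcal E(f)\big|\le C_d\,(nL)^{-2\rho}+CL\,16^L\sqrt{\frac\ell n}.$$

*Proof.* Because of clipping, we may assume $\ell\le n$.

*Uniform coordinates.* Let $F$ and $q$ be the distribution function and quantile function of $\tau(x)$. Assign to each transition the number
$$U=F(\tau(x)-)+\zeta\,\big[F(\tau(x))-F(\tau(x)-)\big].$$
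This is the randomized probability integral transform. Thus $U$ is uniform on $[0,1]$, and $q(U)=\tau(x)$ almost surely. Sorting by $U$ almost surely agrees with sorting by position, so we use $U$ as the position in this proof.

Each buffer is now a Poisson process of rate $t$ on $[0,1]$, with independent marks. The TD error at position $u$ has conditional mean
$$\tilde e(u)=e(H(q(u))).$$
Extend $\tilde e$ by zero to $u>1$.

*Bias.* For $u,u'\in(0,1)$, the Hölder conditions on $e$ and $H$ give $|\tilde e(u)-\tilde e(u')|\le C_d|q(u)-q(u')|^\rho$. Since $q$ is nondecreasing with values in $[0,1]$, for $0<y<1$ we have
$$\int_0^{1-y}|q(u+y)-q(u)|\,du=\int_{1-y}^1q-\int_0^yq\le y.$$
By Hölder's inequality, the integral of $|q(u+y)-q(u)|^{2\rho}$ over the same range is at most $y^{2\rho}$. On the remaining interval $(1-y,1]$, we have $|\tilde e(u+y)-\tilde e(u)|\le1$, and its length is $y\le y^{2\rho}$. Consequently,
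$$\|\tilde e(\cdot+y)-\tilde e\|_{L^2[0,1]}\le C_d\,y^\rho.\tag{6}$$
This also holds for $y\ge1$, since $|\tilde e|\le1$.

Let $\pi_k(v)=e^{-v}v^k/k!$. In a Poisson process of rate $t$, the $j$-th point after $u$ is at $u+V/t$, where $V$ has density $\pi_{j-1}$. Differentiating $\Psi=\sum_kh_k\pi_k$ gives $\sum_jw_j\pi_{j-1}=-\Psi'$. Hence
$$\bar e(u)=-\int_0^\infty\Psi'(v)\,\tilde e(u+v/t)\,dv,\qquad-\int_0^\infty\Psi'(v)\,dv=1.$$
The extension by zero accounts for followers that do not exist. Minkowski's inequality, (6) and Lemma 3(c) yield
$$\|\bar e-\tilde e\|_{L^2[0,1]}\le C_d\int_0^\infty|\Psi'(v)|\,(v/t)^\rho\,dv\le30\,C_d\,(tL)^{-\rho}.$$
By Proposition 2, the absolute bias is the square of the left side.

*Fluctuations from $B_0$.* Put $W=\sum_j|w_j|$, so that $1\le W\le2\cdot4^L$. Each summand of (5) is at most $3W^2$ in absolute value. Given $B_1$ and $B_2$, the mean of (5) is
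$$\Phi_f=\int_0^1\big[\tilde e\,(\hat e_1+\hat e_2)-\hat e_1\hat e_2\big]\,du.$$
Lemma 4(a) and (c) give $\mathbb E\max_f|\widehat{\mathcal E}(f)-\Phi_f|\le CW^2\sqrt{\ell/n}$.

*Fluctuations from $B_1$ and $B_2$.* Split $[0,1]$ into $\lceil t\rceil$ equal intervals. Reveal their contents from right to left, and consider the Doob martingale of $\Phi_f$.

Suppose the contents of one interval $I$ are replaced. The integrand does not change to the right of $I$. It also does not change at a point $u$ to the left of $I$ if each of the two buffers has at least $L$ points between $u$ and $I$. The remaining set of points has expected length at most $(2L+1)/t$. This expectation involves only the intervals to the left of $I$, which are independent of everything revealed so far.

Each martingale increment is therefore at most $6W^2(2L+1)/t$ in absolute value. By the Azuma–Hoeffding bound, $\Phi_f$ is $(CW^4L^2/n,\,0)$-subexponential. Lemma 4(c) gives
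$$\mathbb E\max_f|\Phi_f-\mathbb E\Phi_f|\le CLW^2\sqrt{\ell/n}.$$
Adding the bias, the two fluctuation terms and $e^{-n/6}$ completes the proof. ∎

We turn to the lower bound. The next two lemmas, proved in Appendices A.3 and A.4, provide two very different distributions of state probabilities that produce almost the same counts.

**Lemma 7 (Matching moments).** *There is an absolute constant $C_1\ge1$ with the following property. For every integer $L\ge2$ and real $R\ge2$, there are distributions $\nu_0$ on $[R,RL^2]$ and $\nu_1$ on $[1,RL^2]$ whose first $L$ moments agree. Their common mean is at most $C_1R$, and $\nu_1(\{1\})\ge1/C_1$.*

**Lemma 8 (Poisson mixtures).** *If two random variables $V_0,V_1\in[0,L/15]$ have the same first $L$ moments, then the mixtures $\mathrm{Poi}(V_0)$ and $\mathrm{Poi}(V_1)$ are within $e^{-L}$ in total variation.*

**The hard instances.** Fix integers $m,K\ge1$ and an amplitude $\theta\in(0,1]$. There is one action, and every reward is zero.

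- **States.** There are $2m$ groups $g=(b,j)$, indexed by a block $b\in\{1,\dots,m\}$ and a side $j\in\{0,1\}$. Each group has $K$ ordinary states and two absorbing states $g^+,g^-$. There is one further absorbing state $o$. The total is $2m(K+2)+1$.
- **Transitions.** Each ordinary state $i$ has a weight $z_i\ge1$. If it belongs to group $g$, it moves to $g^\pm$ with probability $(1\pm\theta/z_i)/2$.
- **Data.** For a scale $a>0$, set $\Lambda=1+a\sum_iz_i$. Let $\mu(o)=1/\Lambda$ and $\mu(i)=az_i/\Lambda$.
- **Candidates.** For $\eta\in\{0,1\}^m$, let $f_\eta(g^\pm)=\pm1/3$ for the groups $g=(b,\eta_b)$. All other values of $f_\eta$ are zero.

The residual of $f_\eta$ is $\gamma\theta/(3z_i)$ at ordinary states of its selected groups, and zero on the rest of the support of $\mu$. Hence
$$\mathcal E(f_\eta)=\frac{\gamma^2\theta^2a}{9\Lambda}\sum_{b=1}^m\ \sum_{i\in(b,\eta_b)}\frac1{z_i}.\tag{7}$$

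**Theorem 9 (Lower bound).** *There are absolute constants $c,K_0$ such that the following holds for all $K\ge K_0$ and $A\ge1$. For every selection rule using $n$ transitions, one of the instances above satisfies*
$$\mathbb E\,\mathcal E(\hat f)\ge A\min_{f\in\mathcal F}\mathcal E(f)+\frac{c\,\gamma^2\theta^2}{A}\min\left\{1,\frac{mK}{n\log K}\right\}.$$

*Proof.* Take $K_0=\lceil24C_1\rceil$, and set
$$L=\lceil\log(16K)\rceil,\qquad R=192C_1^2A,\qquad a=\frac1R\min\left\{\frac1{mK},\frac1{120nL}\right\},\qquad\Delta=\frac{\gamma^2\theta^2amK}9.$$
Draw $\sigma$ uniformly from $\{0,1\}^m$. Given $\sigma$, draw the weights independently: from $\nu_0$ in the groups $(b,\sigma_b)$, and from $\nu_1$ in the other groups. Since $\nu_0$ is supported on $[R,\infty)$ and $\Lambda\ge1$, equation (7) gives
$$\min_f\mathcal E(f)\le\mathcal E(f_\sigma)\le\Delta/R.\tag{8}$$

*The rule cannot identify $\sigma_b$.* Given the instance, generate an infinite stream of transitions and an independent $N\sim\mathrm{Poi}(8n\Lambda)$. First consider an observer of the first $N$ transitions. The counts of the different transitions are sufficient statistics, and they are independent Poisson variables given the instance. The count at $o$ has a fixed distribution.

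The two counts at an ordinary state $i$ have means $4na(z_i\pm\theta)$. They can be generated from a single $\mathrm{Poi}(8na(z_i-\theta))$ variable: split it by fair coins, then add an independent $\mathrm{Poi}(8na\theta)$ variable to the first part. Moreover,
$$0\le8na(z_i-\theta)\le8naRL^2\le L/15.$$
Affine maps preserve the equality of the first $L$ moments. By Lemma 8, switching the law of $z_i$ between $\nu_0$ and $\nu_1$ changes the law of its counts by at most $e^{-L}$ in total variation.

Given $\sigma$, the counts at different states are independent. Flipping $\sigma_b$ therefore changes their joint law by at most $2Ke^{-L}\le1/8$. Any guess of $\sigma_b$ by this observer is wrong with probability at least $7/16$.

Let $\hat f=f_{\hat\eta}$ be the output of the rule on the first $n$ transitions. The observer can reproduce it unless $N<n$, which has probability at most $2^ne^{-4n}\le1/8$. Thus
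$$\Pr(\hat\eta_b\ne\sigma_b)\ge5/16.$$

*A wrong guess is costly.* By a Chernoff bound, the group $(b,1-\sigma_b)$ has at least $K/(2C_1)$ states of weight one, except with probability $e^{-K/(8C_1)}\le1/16$. Let $D$ be the fraction of blocks in which this holds and $\hat\eta_b\ne\sigma_b$. Then $\mathbb ED\ge1/4$, and (7) gives
$$\mathcal E(\hat f)\ge\frac{\Delta}{2C_1}\cdot\frac D\Lambda.$$
By Lemma 7, $\mathbb E\Lambda\le1+2mKaC_1R\le3C_1$. The Cauchy–Schwarz inequality and $D\le1$ imply
$$\mathbb E\frac D\Lambda\ge\frac{(\mathbb ED)^2}{\mathbb E[D\Lambda]}\ge\frac1{48C_1}.$$
Combining this with (8), we obtain
$$\mathbb E\Big[\mathcal E(\hat f)-A\min_f\mathcal E(f)\Big]\ge\frac\Delta{96C_1^2}-\frac{A\Delta}R=\frac\Delta{192C_1^2}.$$
Some instance attains at least this average. Substituting the values of $\Delta$, $a$, $R$ and $L$ proves the theorem. ∎

We can now state the minimax rates. The notation $\asymp$ means equality up to constant factors.

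**Theorem 10 (Minimax rates without double sampling).** *Let $\gamma\in[1/2,1)$, $M\ge2$ and $n\ge2$.*

1. *In the finite setting with $S\ge5\log M$, with absolute constants,*
$$\mathrm{Est}\asymp\mathrm{Sel}\asymp\min\left\{1,\ \frac S{n\log(S/\log M)}+\sqrt{\frac{\log M}n}\right\}.$$

2. *In the Hölder setting, with constants depending on $d$, $\beta$ and $M$,*
$$\mathrm{Est}\asymp\mathrm{Sel}\asymp(n\log n)^{-2\beta/d}+n^{-1/2}.$$
*If $d>4\beta$, the constants can be taken independent of $M$ over the range $\log M\le n^{1/2-2\beta/d}$.*

*Algorithm 1 attains the upper bounds for every $\gamma\in[0,1)$.*

*Proof.* Since $\mathrm{Sel}\le2\,\mathrm{Est}$, it suffices to bound $\mathrm{Est}$ from above and $\mathrm{Sel}$ from below.

*1. Upper bound.* Write $\kappa=S/\log M\ge5$ and take $L=\lceil(\log\kappa)/10\rceil$. Then $8^L\le8\kappa^{1/4}$ and $\ell\le2\log M\le S$. Consequently,
$$8^L(\sqrt{S\ell}+\ell)\le CS\kappa^{-1/4}\le CS/\log\kappa.$$
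Theorem 5 and clipping give the result.

*1. Lower bound.* Let $m=\lfloor\log_2M\rfloor$. We first obtain the square-root term by Assouad's argument.

Take $2m$ states $(b,j)$ that move to an absorbing state $o$, with all rewards zero. This uses $2m+1\le S$ states. For uniform $\sigma\in\{0,1\}^m$, give $(b,\sigma_b)$ probability $(1-\epsilon)/(2m)$ and $(b,1-\sigma_b)$ probability $(1+\epsilon)/(2m)$. Here $\epsilon=\frac13\min\{1,\sqrt{m/n}\}$. Let $f_\eta$ equal $1/3$ at the states $(b,\eta_b)$ and zero elsewhere.

Each wrong bit costs $\epsilon/(9m)$ in MSBE. Flipping one bit changes the law of the data by at most $3n\epsilon^2/m\le1/3$ in Kullback–Leibler divergence. By Pinsker's inequality, each bit is wrong with probability at least $1/4$. Therefore
$$\mathrm{Sel}\ge\epsilon/36\ge c\min\{1,\sqrt{\log M/n}\}.\tag{9}$$

If $\kappa$ is below a sufficiently large absolute constant, (9) already has the claimed order. Otherwise, take $K=\lfloor(S-1)/(2m)\rfloor-2$. Then $K_0\le K\le\kappa$ and $mK\ge cS$. Theorem 9 with $A=\theta=1$ gives
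$$\mathrm{Sel}\ge c\min\{1,S/(n\log\kappa)\}.$$
Together with (9), this proves part 1.

*2. Upper bound.* If $d\le4\beta$, Theorem 6 with $L=1$ gives $C_d\sqrt{\ell/n}$.

If $d>4\beta$, put $\alpha=1/2-2\beta/d>0$ and take $L=\lceil(\alpha/8)\log n\rceil$. The first term of Theorem 6 has the claimed order. Since $16^L\le16n^{0.35\alpha}$, the second is at most
$$C(\log n)\,n^{-2\beta/d-0.15\alpha}\sqrt{\ell/n^{\alpha}}.$$
This is of smaller order, both for fixed $M$ and uniformly over $\log M\le n^\alpha$.

*2. Lower bound.* Use the hard instances with
$$m=1,\qquad K=K_0\lceil n\log n\rceil,\qquad\theta=K^{-\beta/d}.$$
Inside $[0,1]^d$, fix two subcubes and five points, all at mutual distance at least $c_d$. Put the five absorbing states at these points. Put the ordinary states of each group in its own subcube, on a grid of spacing at least $c_dK^{-1/d}$.

View the transition kernel as a map from this finite set to the probability simplex on the five absorbing states. Within a group, it varies by at most $\theta$. It is therefore $\beta$-Hölder with constant $C_d$, and so are the two candidates.

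A real Hölder function on a subset extends to the cube with the same constant (McShane, 1934). Extend each coordinate of the kernel and project the result onto the simplex. Extend the candidates and clip them to $[-1/3,1/3]$. These steps preserve Hölder continuity up to a constant, and the extended candidates do not depend on the weights $z_i$.

The residuals
$$e_f(x)=\gamma\sum_{s'}P(s'\mid x)f(s')-f(x)$$
are now Hölder on the whole cube, with some constant $C_d\ge1$. Dividing the candidates by that constant places the instance in the Hölder setting and scales every MSBE by the same factor. Since $K/(n\log K)\ge c$, Theorem 9 gives
$$\mathrm{Sel}\ge c_d\,\theta^2\ge c_d\,(n\log n)^{-2\beta/d}.$$

Finally, embed the three-state instance behind (9), with $m=1$, in the same way. This gives $\mathrm{Sel}\ge c_d\,n^{-1/2}$. ∎

Table 1 compares Theorem 10 with the results reviewed in Section 2.4.

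| Setting | Earlier lower bound | Earlier upper bound (up to logarithms) | Minimax rate |
|---|---|---|---|
| Finite | $\sqrt S/n$ | $S/n$ | $S/(n\log S)$ |
| Hölder, $d>4\beta$ | $n^{-4\beta/(4\beta+d)}$ | $n^{-2\beta/d}$ | $(n\log n)^{-2\beta/d}$ |

*Table 1: Rates for fixed $M$, omitting the common term $n^{-1/2}$ and the truncation at one. The earlier entries in the second row concern estimation in regression.*

The proof of Theorem 10 used Theorem 9 only with $A=1$. For a general $A$, the same instances give the remainders
$$\frac cA\min\left\{1,\frac S{n\log(S/\log M)}\right\}\quad(\text{when }S\ge C\log M)\qquad\text{and}\qquad\frac{c_d}A(n\log n)^{-2\beta/d}.$$
Thus an oracle inequality for the MSBE cannot avoid these terms by allowing a constant factor in front of the best candidate's error.

The theorem also has a consequence outside reinforcement learning.

**Corollary 11 (Residual variance).** *Let $0<\beta\le1$ and $d>4\beta$. Consider all distributions of $(X,Y)$ on $[0,1]^d\times[-1,1]$ whose regression function is $\beta$-Hölder with constant one. As $n\to\infty$, the minimax expected absolute error for estimating $\mathbb E\,\mathrm{Var}(Y\mid X)$ is of order $(n\log n)^{-2\beta/d}$.*

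*Proof.* We have
$$\mathbb E\,\mathrm{Var}(Y\mid X)=\mathbb EY^2-\mathbb E\big[\mathbb E[Y\mid X]^2\big].$$
The first term can be estimated with error $n^{-1/2}$, which is negligible here. The proof of Theorem 6 uses only that the responses are bounded and have a Hölder conditional mean, so it gives the upper bound for the second term.

Conversely, any estimator of the second term can be applied to the pairs $(x,\delta_f)$ for each of two candidates. Theorem 10 then gives the lower bound. ∎

## 6. Conclusion and Discussion

We determined the minimax rates for estimating and minimizing the Bellman error from single transitions, in finite spaces and for Hölder residuals with $\beta\le1$. The optimal estimators are similarity-weighted products of independent TD errors, as in Impression GTD. Independence keeps the variance of the factors out of the bias, and alternating coefficients then enlarge the effective sample size by a logarithmic factor.

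The lower bounds show that no method gains more. For two candidates and constant accuracy, order $\sqrt S$ transitions suffice when the data distribution is known. When it is unknown, the requirement is of order $S/\log S$.

The results have several limitations. They assume i.i.d. transitions, and the selection bounds concern rules that return one of the candidates. The hard data distributions have atoms, so our lower bound does not apply to classes with a density bounded above and below. We do not determine the rate for $\beta>1$. We have run no experiments, and the logarithmic gain may require large samples to become visible. Finally, our guarantees concern the MSBE itself. Turning a small MSBE into accurate values requires a coverage condition.

## Appendix A

### A.1 Proof of Lemma 3

(a) Write $T_L(1-y)=\sum_kc_ky^k$. All its roots are positive, so its coefficients alternate in sign. Hence $\sum_k|c_k|=T_L(2)\le4^L$. By (2), $h_k=-k!\,c_{k+1}L^{-k-2}$ for $k<L$. Since $k!\le L^k$, the claim follows.

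(b) Put $G(v)=1-T_L(1-v/L)$, so that $Q(v)=G(v)/(Lv)$. On $[-1,1]$, we have $|T_L|\le1$ and $|T_L'|\le L^2$. Thus, for $0\le v\le2L$,
$$0\le G(v)\le\min\{2,Lv\},\qquad|G'(v)|\le L.$$
For real $|y|\ge1$, we have $|T_L(y)|\le(2|y|)^L$ and $|T_L'(y)|\le L(2|y|)^{L-1}$. The inequality $y\le e^{y/e}$ gives $(2v/L)^L\le e^{2v/e}\le e^{3v/4}$. Therefore, for all $v>0$,
$$|G(v)|\le2e^{3v/4},\qquad|G'(v)|\le Le^{3v/4},\qquad|Q(v)|\le\min\left\{1,\frac2{Lv}\right\}e^{3v/4}.\tag{10}$$
The last inequality proves (b).

(c) We have $|\Psi'|\le e^{-v}(|Q|+|Q'|)$. By (10) and $\min\{1,y\}\le y^\rho$,
$$\int_0^\infty e^{-v}|Q(v)|\,v^\rho\,dv\le4(2/L)^\rho\le5L^{-\rho}.$$
For $Q'=G'/(Lv)-G/(Lv^2)$, we split the integral into three ranges.

- **On $[0,1/L]$.** Since $|Q|\le1$ on $[0,2L]$, Markov's polynomial inequality gives $|Q'|\le L$. This range contributes at most $L^{-\rho}$.
- **On $[1/L,L]$.** The bound $|T_L'(y)|\le L/\sqrt{1-y^2}$ gives $|G'(v)|\le\sqrt{L/v}$. Hence $|Q'(v)|\le3L^{-1/2}v^{-3/2}$. This range contributes at most $3L^{-\rho}/(1/2-\rho)\le12L^{-\rho}$.
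- **On $[L,\infty)$.** By (10), $|Q'(v)|\le3e^{3v/4}/v$. Since $v^{\rho-1}\le L^{-\rho}$, this range contributes at most $12L^{-\rho}$.

The four bounds sum to $30L^{-\rho}$. ∎

### A.2 Proof of Lemma 4

(a) If $Y$ is one term, the centered log moment generating function of the sum is $t\,\mathbb E[e^{sY}-1-sY]$. Now use $e^y-1-y\le y^2$ for $|y|\le1$.

(b) For each term $Y$ and $2b|s|\le1$,
$$\log\mathbb Ee^{s(Y-\mathbb EY)}\le\mathbb E[e^{sY}-1-sY]\le\sum_{k\ge2}(b|s|)^k\le2b^2s^2.$$
Sum over the independent terms.

(c) For $s>0$ with $bs\le1$, Jensen's inequality gives
$$\exp\big(s\,\mathbb E\max_j|X_j-\mathbb EX_j|\big)\le2Me^{Vs^2}.$$
The expected maximum is thus at most $\ell/s+Vs$. Take $s=\min\{\sqrt{\ell/V},1/b\}$. ∎

### A.3 Proof of Lemma 7

Let $J=\{2,3\}\cup\{j^2:1\le j\le L\}$, and consider the $L+3$ nodes
$$\mathcal Z=\{1\}\cup\{Ry:y\in J\}\subset[1,RL^2].$$
Define a signed measure on these nodes by
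$$\omega_z=z\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{z'}{z'-z}.$$
The product is the Lagrange basis polynomial of node $z$, evaluated at zero. Interpolating the polynomial $z^{k+1}$ therefore gives
$$\sum_z\omega_z\,z^k=0,\qquad0\le k\le L.\tag{11}$$

We next bound the masses. Since $R\ge2$ and $\sum_{y\in J}1/y\le3$,
$$1\le\omega_1=\prod_{y\in J}\left(1-\frac1{Ry}\right)^{-1}\le C.$$
For $y\in J$,
$$|\omega_{Ry}|=\frac{Ry}{Ry-1}\,\Pi_y\le2\Pi_y,\qquad\text{where }\ \Pi_y=\prod_{y'\in J\setminus\{y\}}\frac{y'}{|y'-y|}.$$
For $y=j^2$, factoring $i^2-j^2=(i-j)(i+j)$ gives
$$\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.$$
Including the nodes $2$ and $3$, we obtain
$$\Pi_{j^2}\le\frac{12}{|j^2-2|\,|j^2-3|}\le Cj^{-4}.$$
For $y\in\{2,3\}$, the product $\prod_{i\ge1}|1-y/i^2|$ has no zero factor and converges to a positive number. Hence $\Pi_y\le C$, uniformly in $L$. These bounds imply
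$$\sum_z|\omega_z|\le C,\qquad\sum_zz\,|\omega_z|\le CR.$$

By (11) with $k=0$, the positive and negative parts of $\omega$ have the same mass. This mass lies in $[1,C]$. Let $\nu_1$ be the normalized positive part and $\nu_0$ the normalized negative part. Their first $L$ moments agree by (11), and their mean is at most $CR$. Since $\omega_1\ge1$, we have $\nu_1(\{1\})\ge1/C$, and $\nu_0$ is supported on $[R,RL^2]$. ∎

### A.4 Proof of Lemma 8

This is the standard moment-matching bound (see Wu and Yang, 2016). Expand
$$\frac{e^{-v}v^k}{k!}=\sum_{i\ge0}\frac{(-1)^iv^{k+i}}{k!\,i!}.$$
Terms of degree at most $L$ have the same expectation under $V_0$ and $V_1$. Grouping the other terms by their degree $j=k+i$, the total variation distance is at most
$$\frac12\sum_{j>L}\frac{2^j}{j!}\left(\frac L{15}\right)^j\le\frac12\sum_{j>L}\left(\frac{2e}{15}\right)^j\le e^{-L}.$$
Here we used $j!\ge(j/e)^j$ and $2e/15<1/e$. ∎
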